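# Strong duality for mixed second-order programs: a correction and a proof without multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kailey and Gupta stated a strong duality theorem for a pair of mixed second-order symmetric dual programs with $k$ objectives over arbitrary cones. Their hypotheses force the dimension $m_2$ of the Mond–Weir variable $y_2$ to be at least $k$. We show that the statement is false for every $m_2>k$. For thrice differentiable data, we prove it as stated when $m_2=k$, and in every dimension under one further condition. Under the bonvexity assumptions of weak duality, that condition is also necessary. The proof differentiates the objective along a few explicit feasible arcs and uses no multiplier rule.

*2010 Mathematics Subject Classification.* 90C29, 90C30, 90C46, 49N15

*Keywords.* Multiobjective programming, Mixed symmetric duality, Strong duality, Feasible arcs, Counterexample

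## 1 Introduction

Duality describes one optimum from two sides. In symmetric duality the two programs have the same form, and a strong duality theorem asserts that a solution of one supplies a solution of the other.

Second-order duals go back to Mangasarian [8]. Multiobjective symmetric versions over cones were studied by Gulati et al. [4] and by Gupta and Kailey [5]. Results in this area have needed repair before: see Gulati and Gupta [3], Husain and Ahmad [6], and Ahmad and Husain [2].

Mixed pairs, such as the first-order pair in [1], treat some variables in the manner of Wolfe and the others in the manner of Mond and Weir. Kailey and Gupta [7] formulated a second-order mixed pair, and their main result is its strong duality theorem [7, Theorem 2]. Their argument starts from twelve Fritz John conditions in five multipliers, excludes the degenerate case, and then eliminates the multipliers.

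**That theorem cannot be proved in its printed generality, because it is false.** We prove it unchanged when $m_2=k$, refute it for each $m_2>k$, and prove a corrected form for all dimensions. The correction loses no instance in which the bonvexity assumptions and the printed conclusion both hold.

The simplification comes from taking the expressions inside the constraints as coordinates. The variable $y_1$ then occurs in no constraint. Moving it shows both that $\bar p=0$ and that the given weight $\bar\lambda$ scalarizes the problem to first order, so there are no multipliers to find. Apart from calculus and linear algebra, we use only the identity $C^{**}=C$ for closed convex cones. Using constraint values as coordinates is a classical device in proofs of multiplier rules; see, for instance, May [9].

Section 2 fixes the notation. Section 3 contains the programs and the duality theorems. Section 4 gives special cases, the counterexample and the necessity of the added condition. Section 5 concludes.

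## 2 Notations and preliminaries

Let $C_1,C_2,C_3,C_4$ be closed convex cones with nonempty interiors in $R^{n_1},R^{n_2},R^{m_1},R^{m_2}$. These dimensions are written $|J_1|,|J_2|,|K_1|,|K_2|$ in [7]. Let $K\subseteq R^k$ be a closed convex pointed cone with nonempty interior. Put $e=(1,\ldots,1)^T\in R^k$, and let $\varepsilon_i$ denote the $i$th unit vector of the space at hand.

The functions $f:R^{n_1}\times R^{m_1}\to R^k$ and $g:R^{n_2}\times R^{m_2}\to R^k$ are thrice differentiable. This is implicit in [7], whose conditions (25)–(28) contain third derivatives of both.

**Definition 1** A feasible point $\bar z$ of the problem of $K$-minimizing $\phi$ is *weakly efficient* if no feasible $z$ satisfies $\phi(\bar z)-\phi(z)\in\operatorname{int}K$. It is *efficient* if no feasible $z$ satisfies $\phi(\bar z)-\phi(z)\in K\setminus\{0\}$. To $K$-maximize $\phi$ is to $K$-minimize $-\phi$.

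**Definition 2** The *positive polar* of a cone $C$ is $C^*=\{w: w^Tx\ge0 \text{ for all } x\in C\}$.

If $C$ is a closed convex cone and $x\in C$, then
$$w^T(x'-x)\ge0\ \text{ for all } x'\in C\quad\Longrightarrow\quad w^Tx=0\ \text{ and }\ w\in C^*. \tag{1}$$
To see this, take $x'=0$ and $x'=2x$, as is also done in [7].

**Definition 3** A twice differentiable $\phi:R^n\to R^k$ is *$K$-$\eta$-bonvex at $u$* if, for all $x,\zeta_1,\ldots,\zeta_k$,
$$\Big(\phi_i(x)-\phi_i(u)+\tfrac12\zeta_i^T\nabla^2\phi_i(u)\zeta_i-\eta(x,u)^T[\nabla\phi_i(u)+\nabla^2\phi_i(u)\zeta_i]\Big)_{i=1}^k\in K.$$

## 3 Mixed second-order symmetric dual programs

All sums run from $1$ to $k$. For $z=(x_1,x_2,y_1,y_2,\lambda,p,r)$, with $p_i\in R^{m_1}$ and $r_i\in R^{m_2}$, evaluate $f$ at $(x_1,y_1)$ and $g$ at $(x_2,y_2)$, and put
$$A_i=\nabla_{y_1y_1}f_i,\qquad a_i=\nabla_{y_1}f_i+A_ip_i,\qquad a=\sum_i\lambda_ia_i,$$
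$$B_i=\nabla_{y_2y_2}g_i,\qquad b_i=\nabla_{y_2}g_i+B_ir_i,\qquad b=\sum_i\lambda_ib_i.$$
For $w=(u_1,u_2,v_1,v_2,\lambda,q,s)$, with $q_i\in R^{n_1}$ and $s_i\in R^{n_2}$, evaluate $f$ at $(u_1,v_1)$ and $g$ at $(u_2,v_2)$, and put
$$c=\sum_i\lambda_i(\nabla_{x_1}f_i+\nabla_{x_1x_1}f_i\,q_i),\qquad d=\sum_i\lambda_i(\nabla_{x_2}g_i+\nabla_{x_2x_2}g_i\,s_i).$$
The programs of [7] then read as follows.

**Primal problem (RP).** $K$-minimize $L(z)$, where
$$L_i=f_i-y_1^Ta-\tfrac12\sum_j\lambda_jp_j^TA_jp_j+g_i-\tfrac12r_i^TB_ir_i,$$
subject to
$$-a\in C_3^*,\quad -b\in C_4^*,\quad y_2^Tb\ge0,\quad x_1\in C_1,\quad x_2\in C_2,\quad \lambda^Te=1,\quad\lambda\in\operatorname{int}K^*.$$

**Dual problem (RD).** $K$-maximize $M(w)$, where
$$M_i=f_i-u_1^Tc-\tfrac12\sum_j\lambda_jq_j^T\nabla_{x_1x_1}f_j\,q_j+g_i-\tfrac12s_i^T\nabla_{x_2x_2}g_i\,s_i,$$
subject to
$$c\in C_1^*,\quad d\in C_2^*,\quad u_2^Td\le0,\quad v_1\in C_3,\quad v_2\in C_4,\quad \lambda^Te=1,\quad\lambda\in\operatorname{int}K^*.$$

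A subscript $\bar\lambda$ on either program means that $\lambda$ is fixed at $\bar\lambda$.

The pair has the following *symmetry*. Negate $f$ and $g$, interchange the two arguments of each, and interchange $(C_1,C_2)$ with $(C_3,C_4)$. The two programs are then interchanged, with their objectives negated.

The first theorem and its argument are from [7]. We include a condensed proof for completeness.

**Theorem 1 (Weak duality).** *Let $z$ and $w$ be feasible for (RP) and (RD), with the same $\lambda$. Suppose that*

(i) *$f(\cdot,v_1)$ is $K$-$\eta_1$-bonvex at $u_1$ and $-f(x_1,\cdot)$ is $K$-$\eta_2$-bonvex at $y_1$,*

(ii) *$g(\cdot,v_2)$ is $K$-$\eta_3$-bonvex at $u_2$ and $-g(x_2,\cdot)$ is $K$-$\eta_4$-bonvex at $y_2$,*

(iii) *$\eta_1(x_1,u_1)+u_1\in C_1$ and $\eta_2(v_1,y_1)+y_1\in C_3$,*

(iv) *$\eta_3(x_2,u_2)+u_2\in C_2$ and $\eta_4(v_2,y_2)+y_2\in C_4$.*

*Then $L(z)-M(w)\notin-K\setminus\{0\}$.*

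**Proof** The dual constraints give $\eta_1^Tc\ge-u_1^Tc$ and $\eta_3^Td\ge-u_2^Td\ge0$. Apply Definition 3 to $f(\cdot,v_1)$ with $\zeta_i=q_i$ and to $g(\cdot,v_2)$ with $\zeta_i=s_i$. Multiplying by $\lambda^T$ and adding gives
$$\lambda^T[f(x_1,v_1)+g(x_2,v_2)]\ge\lambda^TM(w).$$
By symmetry, the left side is at most $\lambda^TL(z)$. The result follows because $\lambda^T$ is negative on $-K\setminus\{0\}$. □

In the next theorem, (i)–(vii) are exactly the hypotheses of [7, Theorem 2]. The second alternative in (viii) is modelled on (v) and (vi).

**Theorem 2 (Strong duality).** *Let $\bar z=(\bar x_1,\bar x_2,\bar y_1,\bar y_2,\bar\lambda,\bar p,\bar r)$ be weakly efficient for (RP). With all quantities evaluated at $\bar z$, put*
$$T=\sum_i\bar\lambda_i\big(\nabla_{y_1}(A_i\bar p_i)\big)\bar p_i,\qquad U=\sum_i\bar\lambda_i\big(\nabla_{y_2}(B_i\bar r_i)\big)\bar r_i,$$
*and suppose that*

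(i) *every $A_i$ is nonsingular,*

(ii) *every $B_i$ is nonsingular,*

(iii) *$\nabla_{y_1}f_1,\ldots,\nabla_{y_1}f_k$ are linearly independent,*

(iv) *$b_1,\ldots,b_k$ are linearly independent,*

(v) *$T\notin\operatorname{span}\{\nabla_{y_1}f_1,\ldots,\nabla_{y_1}f_k\}\setminus\{0\}$,*

(vi) *$T=0$ implies $\bar p=0$,*

(vii) *$R^k_+\subseteq K$,*

(viii) *either $m_2=k$, or $U\in\operatorname{span}\{b\}$ implies $\bar r=0$.*

*Then $\bar p=0$, $\bar r=0$, the point $\bar w=(\bar x_1,\bar x_2,\bar y_1,\bar y_2,\bar\lambda,0,0)$ is feasible for $(RD)_{\bar\lambda}$, and $L(\bar z)=M(\bar w)$. If, in addition, the hypotheses of Theorem 1 hold for all feasible points of (RP) and $(RD)_{\bar\lambda}$, then $\bar w$ is efficient for $(RD)_{\bar\lambda}$.*

**Proof** By (i) and (ii), near $\bar z$ we can solve
$$p_i=A_i^{-1}(a_i-\nabla_{y_1}f_i),\qquad r_i=B_i^{-1}(b_i-\nabla_{y_2}g_i).$$
We therefore use $a_i,b_i$ as coordinates in place of $p_i,r_i$. In these coordinates $L$ is differentiable and *no constraint contains $y_1$*.

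An *arc* is a curve of feasible points, defined for small $t\ge0$, that starts at $\bar z$ and is differentiable there. Coordinates not mentioned in describing an arc stay fixed. From now on, symbols without the argument $t$ denote values at $\bar z$, and a dot denotes the derivative at $t=0$.

By (vii), every $\lambda_i>0$ and $e\in\operatorname{int}K$. Weak efficiency therefore implies that
$$\dot L\ \text{ is not a negative multiple of } e \text{ on any arc.}\tag{2}$$

When $x_1$ is fixed, $\dot a_i=A_i\dot y_1+\dot A_ip_i+A_i\dot p_i$. Eliminating $A_i\dot p_i$ gives
$$\big(\tfrac12p_i^TA_ip_i\big)^{\boldsymbol\cdot}=p_i^T\dot a_i-p_i^TA_i\dot y_1-\tfrac12p_i^T\dot A_ip_i,\qquad\text{where}\quad\sum_i\lambda_ip_i^T\dot A_ip_i=T^T\dot y_1.\tag{3}$$
When $x_2$ is fixed, the same identities hold for $r_i,B_i,b_i,y_2,U$.

*Step 1: $p=0$.* On the arc $y_1(t)=y_1+t\xi$, identity (3) gives
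$$\dot L_i=\Big(\nabla_{y_1}f_i-\sum_j\lambda_j\nabla_{y_1}f_j+\tfrac12T\Big)^T\xi.\tag{4}$$
If $p\ne0$, then (v) and (vi) place $T$ outside the span of the $\nabla_{y_1}f_j$. Choose $\xi$ orthogonal to this span with $T^T\xi=-2$. Then $\dot L=-e$, contrary to (2). Hence $p=0$ and $T=0$. In particular, the terms $p_j^TA_jp_j$ have zero derivative on every arc.

*Step 2: $\lambda^T\dot L\ge0$ on every arc.* Take an arc with $\dot L=\ell$. By (iii), there is $\xi$ with $\xi^T\nabla_{y_1}f_i=-\ell_i$ for all $i$. Adding $t\xi$ to $y_1(t)$ gives another arc. By (4), the derivative of $L$ on it is
$$\ell-\ell+(\lambda^T\ell)e=(\lambda^T\ell)e.$$
So $\lambda^T\ell\ge0$ by (2).

*Step 3: $r=0$.* On any arc that keeps $x_1,x_2,y_1$ and $a$ fixed, Step 2 and (3) give
$$0\le\lambda^T\dot L=(b+\tfrac12U)^T\dot y_2-\sum_i\lambda_ir_i^T\dot b_i.\tag{5}$$
We may move $y_2$ alone in any direction orthogonal to $b$, so (5) forces $U\in\operatorname{span}\{b\}$. Under the second alternative in (viii), this gives $r=0$.

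Now let $m_2=k$. For $i\ne j$ and any $\beta$, adding $t\beta/\lambda_i$ to $b_i$ and subtracting $t\beta/\lambda_j$ from $b_j$ preserves $b$. Then (5) gives $(r_j-r_i)^T\beta\ge0$, so all the $r_i$ equal one vector $\rho$. Next fix $j$ and $\sigma=\pm1$, and set
$$\lambda(t)=\frac{\lambda+\sigma t\lambda_j\varepsilon_j}{1+\sigma t\lambda_j},\qquad b_j(t)=\frac{b_j}{1+\sigma t},\qquad a_i(t)=\frac{\lambda_i}{\lambda_i(t)}a_i\quad(1\le i\le k).$$
This preserves $a$ and divides $b$ by $1+\sigma t\lambda_j$, so it is an arc. Now (5) gives $\sigma\lambda_j\rho^Tb_j\ge0$ for both signs. Thus $\rho$ is orthogonal to $b_1,\ldots,b_k$, which form a basis by (iv). Hence $r=0$.

*Step 4: the dual point.* Take any $x_1'\in C_1$, $x_2'\in C_2$, $a'\in-C_3^*$ and $b'\in-C_4^*$. Set
$$x_j(t)=x_j+t(x_j'-x_j)\quad(j=1,2),\qquad a_i(t)=a_i+t(a'-a),\qquad b_i(t)=b_i+t(b'-b),$$
$$y_2(t)=y_2-t\,\frac{y_2^T(b'-b)}{\|b(t)\|^2}\,b(t).$$
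Here $b(t)=b+t(b'-b)$ is nonzero for small $t$ by (iv). The cone constraints hold by convexity, and $y_2(t)^Tb(t)=y_2^Tb$, so this is an arc. Since $p=0$ and $r=0$, Step 2 reads
$$c^T(x_1'-x_1)+d^T(x_2'-x_2)-y_1^T(a'-a)-y_2^T(b'-b)\ge0,$$
where $c$ and $d$ are evaluated at $\bar w$. Varying one primed vector at a time and applying (1), we get
$$c\in C_1^*,\quad d\in C_2^*,\quad y_1\in C_3^{**}=C_3,\quad y_2\in C_4^{**}=C_4,\quad x_1^Tc=x_2^Td=y_1^Ta=0.$$
So $\bar w$ is feasible and $L(\bar z)=f+g=M(\bar w)$.

Finally, a point $w$ feasible for $(RD)_{\bar\lambda}$ with $M(w)-M(\bar w)\in K\setminus\{0\}$ would satisfy $L(\bar z)-M(w)\in-K\setminus\{0\}$. Theorem 1 excludes this when its hypotheses hold. □

**Theorem 3 (Converse duality).** *Let $\bar w=(\bar u_1,\bar u_2,\bar v_1,\bar v_2,\bar\lambda,\bar q,\bar s)$ be weakly efficient for (RD). Assume (i)–(viii) at $\bar w$, with derivatives in $x_1,x_2$ replacing those in $y_1,y_2$, and with $\bar q,\bar s,n_2$ replacing $\bar p,\bar r,m_2$. Then $\bar z=(\bar u_1,\bar u_2,\bar v_1,\bar v_2,\bar\lambda,0,0)$ is feasible for $(RP)_{\bar\lambda}$ and $L(\bar z)=M(\bar w)$. If the hypotheses of Theorem 1 hold for all feasible points of $(RP)_{\bar\lambda}$ and (RD), then $\bar z$ is efficient for $(RP)_{\bar\lambda}$.*

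**Proof** Apply Theorem 2 after the symmetry, which preserves the hypotheses of Theorem 1. □

## 4 Special cases and a counterexample

(i) If $m_2=k$, condition (viii) is automatic, and we obtain [7, Theorem 2] with its original hypotheses. This includes the case of scalar $r_i$, where (iv) forces $k=1$.

(ii) If the second group of variables is absent, the programs are the Wolfe-type pair of [5]. Omit Step 3 and every term involving $g,x_2,y_2,r$ or $b$. The remaining argument proves strong duality under (i), (iii) and (v)–(vii).

Hypothesis (iv) requires $m_2\ge k$. The following example covers every dimension not settled in case (i).

**Example 1 (Failure without (viii)).** Let $m_2>k\ge1$, $m_1=k$ and $n_1=n_2=1$. Let $K$ and all the $C_j$ be nonnegative orthants, and put
$$f_i=\tfrac12x_1^2-\tfrac12\|y_1\|^2-\varepsilon_i^Ty_1,\qquad g_i=\tfrac12x_2^2-\tfrac12\|y_2\|^2-\varepsilon_i^Ty_2.$$
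Take every $\eta_j(x,u)=x-u$. For a quadratic with identity Hessian, the expression in Definition 3 equals $\frac12\|x-u-\zeta_i\|^2\ge0$. So the hypotheses of Theorem 1 hold for all feasible pairs.

For each admissible $\lambda$, the point $(0,0,0,0,\lambda,0,0)$ is dual feasible with $M=0$. By Theorem 1, no primal feasible point has $L\in-K\setminus\{0\}$. Every primal feasible point with $L=0$ is therefore efficient.

For $\theta=\pm1$, define $\bar z$ by
$$\bar x_1=\bar x_2=0,\quad\bar y_1=0,\quad\bar y_2=\theta\varepsilon_{m_2},\quad\bar\lambda=e/k,\quad\bar p_i=0,\quad\bar r_i=-\theta\varepsilon_{m_2}.$$
Then $A_i=-I$, $B_i=-I$, $a_i=\nabla_{y_1}f_i=-\varepsilon_i$ and $b_i=-\varepsilon_i$. Since $m_2>k$, we have $\bar y_2^Tb=0$, and $\bar z$ is feasible. Moreover $L_i(\bar z)=-\frac12+\frac12=0$, so $\bar z$ is efficient. Since $\bar p=0$ and $T=0$, all of (i)–(vii) hold.

Nevertheless,
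$$M(\bar w)=-\tfrac12e\ne L(\bar z).$$
For $\theta=-1$, the point $\bar w$ is infeasible, because $\bar y_2\notin C_4$. For $\theta=1$, it is feasible but not efficient. Thus each of the three conclusions of [7, Theorem 2] can fail. By symmetry, [7, Theorem 3] is also false.

The faulty step is equation (51) of [7], where $\bar r=0$ is inferred from $\sum_i\bar\alpha_i\bar r_i^Tb_i=0$ and the independence of the $b_i$. That relation is a single scalar equation, to which linear independence does not apply.

Under bonvexity, no weaker addition than (viii) can repair the theorem.

**Proposition 1.** *Let $\bar z$ be weakly efficient for (RP) and satisfy (i)–(vii), and let $-g(\bar x_2,\cdot)$ be $K$-$\eta_4$-bonvex at $\bar y_2$. Then $\bar w$ is feasible with $L(\bar z)=M(\bar w)$ if and only if (viii) holds, and this happens if and only if $\bar r=0$.*

**Proof** If $\bar r=0$, then (viii) holds, and (viii) gives the conclusion by Theorem 2. Suppose now that $\bar w$ is feasible and the values agree.

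In Definition 3, take $\zeta_i=t\zeta$ and the other $\zeta_j=0$, multiply by $\bar\lambda^T$, and let $t\to\infty$. This gives $\zeta^TB_i\zeta\le0$, so $B_i$ is negative definite by (ii). Step 1 does not use (viii), so $\bar p=0$. Hence
$$0=L_i(\bar z)-M_i(\bar w)=\bar x_1^Tc+(-\bar y_1^Ta)+(-\tfrac12\bar r_i^TB_i\bar r_i).$$
The first two terms are nonnegative by feasibility, and the third is positive unless $\bar r_i=0$. Thus $\bar r=0$. □

**Remark.** Hypotheses (v) and (vi) concern the single vector $\bar p$, as printed in [7]. Requiring them for all $p$ would exclude Example 1, but it would also make the theorem vacuous.

To see this, assume (i)–(vii) at a weakly efficient point, so that $\bar p=0$. Let $\tau$ be the third derivative of $\bar\lambda^Tf$ in $y_1$. Let $V$ be the space of $\xi$ for which the numbers $\xi^T\nabla_{y_1}f_i$ are all equal. By (iii), $V\neq\{0\}$, and the implicit function theorem makes each $\xi\in V$ the velocity of a curve $y_1(t)$ on which all $f_i-f_j$ are constant.

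Keep the other coordinates of the proof fixed, and put $\delta=\bar y_1-y_1(t)$. Along this curve $p_i=\delta+O(t^2)$, so
$$f_i-y_1^Ta_i-\tfrac12p_i^TA_ip_i=f_i+\delta^T\nabla_{y_1}f_i+\tfrac12\delta^TA_i\delta-\bar y_1^Ta_i+O(t^4).$$
All the $L_i$ change by the same amount, which by Taylor's formula is $t^3\tau(\xi,\xi,\xi)/6+o(t^3)$. Weak efficiency forces $\tau(\xi,\xi,\xi)=0$ on $V$. Polarization then gives $\tau(\xi,\xi,\cdot)\in V^\perp\subseteq\operatorname{span}\{\nabla_{y_1}f_i\}$. So $p_1=\cdots=p_k=\xi\in V\setminus\{0\}$ violates (v) or (vi).

## 5 Conclusions

For thrice differentiable data, the strong duality theorem of [7] holds as stated when $m_2=k$ and has a quadratic counterexample for each $m_2>k$. With condition (viii), which is necessary under bonvexity, it holds in all dimensions and needs no multiplier rule. The same change of coordinates may also be useful for higher-order mixed pairs.
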